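\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\cl}{\mathrm{cl}}
\allowdisplaybreaks

\begin{document}

\title{A Staircase in the Sample Complexity of Recovering\\ Many Random Supports from Few Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple support recovery, each of $n$ vectors in $\R^d$ has one of $\ell$ unknown supports of size $k$, and is observed without its label through $m<k$ linear measurements. Ramesh, Murthy and Tyagi recover disjoint supports from pairwise statistics of the coordinates. They leave open a matching lower bound and the case of many overlapping supports. We consider Gaussian vectors, Gaussian matrices and independent uniformly random supports, with $k$ and $d/k$ polynomial in $d$. If $1\ll m\ll\sqrt k$ and $d^{t-1}\ll k\ell\ll d^t/\log d$ for a fixed integer $t\ge2$, we show that recovery has a sharp threshold at
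\[
n^*\sim 2^{t+1}\,t!\;\frac{k^{t+1}\ell^2}{m^{2t}}\,\log\frac dk .
\]
Above it, an exhaustive search finds every support up to $o(k)$ errors. Below it, every estimator has vanishing overlap with the truth. Thus the sample complexity jumps by a factor of order $k/m^2$ each time $k\ell$ passes one of $d^2,d^3,\dots$, and the expected pairwise statistics are useless after the first jump. The case $t=2$ also gives the sharp threshold for disjoint supports that partition $[d]$. For $(2+\Omega(1))\sqrt{k\log\ell}\le m\ll k$ we find the threshold for almost exact recovery as well, and it has no jumps.
\end{abstract}

\section{Introduction}

We consider $n$ random vectors $X_1,\dots,X_n\in\R^d$, each supported on one of $\ell$ unknown sets $S_1,\dots,S_\ell\subset[d]$ of size $k$. For each vector we observe an $m\times d$ matrix $\Phi_s$ and the product $Y_s=\Phi_sX_s$, where $m<k$. The labels, which say which vector uses which set, are hidden. The task is to find the sets.

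Ramesh, Murthy and Tyagi~\cite{RMT} solve this problem for disjoint supports. Their algorithm builds an \emph{affinity matrix}, whose $(u,v)$ entry measures how often coordinates $u$ and $v$ are active together, and then clusters its eigenvectors. Disjointness forces $k\ell\le d$. We ask how far their sample bound can be lowered, and how many supports an approach through pairs of coordinates can handle once overlaps are allowed.

For random supports and $m\ll\sqrt k$ we answer both questions. Statistics of pairs are optimal, leading constant included, from $k\ell\approx d$ until $k\ell\approx d^2$. Beyond that point the exact expected affinity matrix no longer locates any constant fraction of the supports. Triples take over, at a polynomially higher price in samples, and remain optimal until $k\ell\approx d^3$. The pattern repeats at every power of $d$.

\subsection{Prior work}

For one support and $(\log k)^2\le m<k/2$, the sample complexity of exact recovery is $\Theta((k/m)^2\log d)$~\cite{RMT1}; see~\cite{RMT2} for deterministic vectors. For $\ell$ disjoint supports, the clustering step in~\cite[Theorem~1]{RMT} uses $\tilde O(\varepsilon^{-1}(k\ell/m)^4)$ samples to make fewer than $\varepsilon k\ell^2$ errors in total, where $\varepsilon\le1/\ell$. That result allows subgaussian vectors and matrices, and its algorithm is efficient. The lower bound recorded in~\cite{RMT} is inherited from the case of one support, and is quadratic in $k/m$. No guarantee is proved there for overlapping supports.

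Gandikota, Mazumdar and Pal~\cite{GMP} and Mazumdar and Pal~\cite{MP} treat overlapping supports in other mixture models. They estimate how many supports contain each small set of coordinates, and use sets of size about $\log\ell$ to handle worst-case families. Reconstruction of a random set system from exact pairwise data is studied in~\cite{CSTZ,BGPY}. The principle that the lowest identifying moment governs the sample complexity in heavy noise is familiar from orbit recovery~\cite{BBKNPW}.

All-or-nothing transitions are known for sparse regression~\cite{RXZ} and for a single sparse tensor spike in Gaussian noise~\cite{NZ1}. The latter is the result closest in form to ours. Banks et al.~\cite{BMVVX} study thresholds for many disjoint blocks planted in a Gaussian matrix. Our model has polynomially many overlapping components and is not additive. Moreover, every sample carries information of all orders, so the relevant order has to be determined.

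\subsection{Contributions and Techniques}

Our main result, Theorem~\ref{thm:main}, gives an all-or-nothing threshold on each step of the staircase for $1\ll m\ll\sqrt{k\log d}$. Theorem~\ref{thm:large} shows that the steps disappear for larger $m$. Both concern the Gaussian model with random supports and polynomial scaling specified in Section~\ref{sec:form}. The proof of Theorem~\ref{thm:main} has three parts.

First, we reveal how many supports contain each set of fewer than $t$ coordinates. When $k\ell\gg d^{t-1}$, these counts carry a vanishing fraction of the entropy of the supports. Yet they determine all terms of order below $t$ in the Hermite expansion of the likelihood. We compute this expansion exactly and bound the information left in a sample.

Second, we score each candidate set by a centered polynomial that starts at order $t$. When $k\ell\ll d^t/\log d$, the contributions of unrelated supports cancel for all candidates at once. The resulting estimator meets the information bound.

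Third, we show that revealing a small fraction $\alpha$ of every support lowers the number of samples needed by a fraction $\alpha-\alpha^2$. This is compatible with the information bound only if the revealed coordinates were almost unpredictable from the data. The idea of deducing failure below a threshold from success above it appears in~\cite{NZ2} and in the area theorems of coding theory~\cite{MMU}.

\subsection{Organization}

Section~\ref{sec:form} states the results. Sections~\ref{sec:est} and~\ref{sec:an} describe and analyze the estimator, and Section~\ref{sec:lb} proves the lower bound. Section~\ref{sec:large} treats larger $m$. The appendices contain the remaining calculations and the standard inequalities we use.

\subsection{Notation}

Logarithms are natural and limits are taken as $d\to\infty$. We write $x\ll y$ for $x=o(y)$ and $x\sim y$ for $x/y\to1$. A quantity is \emph{negligible} if it is $O(d^{-c})$ for every fixed $c$. A $k$-set is a subset of $[d]$ of size $k$, and $\triangle$ is symmetric difference. For a vector $x$, let $x_A=\prod_{u\in A}x_u$ and $e_j(x)=\sum_{|A|=j}x_A$. The entrywise product is $x\circ y$. Constants $C$ may depend on the fixed parameters and may change between lines.

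\section{Problem formulation and main result}\label{sec:form}

Write $\bS=(S_1,\dots,S_\ell)$. We use the Gaussian case of the model in~\cite{RMT}. The variances are set to one, which loses nothing since there is no additive noise.

\begin{assumption}\label{as:gauss}
Given $\bS$, the samples are independent. Sample $s$ has a uniform label $G_s\in[\ell]$. The vector $X_s$ has independent $N(0,1)$ entries on $S_{G_s}$ and vanishes elsewhere. The matrix $\Phi_s$ has independent $N(0,1)$ entries and is independent of $(G_s,X_s)$. We observe $(\Phi_s,Y_s)$ for $s\in[n]$, where $Y_s=\Phi_sX_s$.
\end{assumption}

\begin{assumption}\label{as:supp}
For a fixed $\eta>0$ we have $d^\eta\le k\le d^{1-\eta}$, and one of the following holds.
\begin{itemize}
\item[(a)] The supports are independent uniform $k$-sets, and $d^{t-1}\ll k\ell\ll d^t/\log d$ for a fixed integer $t\ge2$.
\item[(b)] $d=k\ell$, and $\bS$ is a uniform partition of $[d]$ into $k$-sets. In this case we put $t=2$.
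\end{itemize}
\end{assumption}

In both cases $d^\eta\le\ell\le d^t$ for large $d$.

\begin{definition}
An estimator returns $k$-sets $\hat S_1,\dots,\hat S_\ell$. It is \emph{almost exact} if $\min_\sigma\max_i|S_i\triangle\hat S_{\sigma(i)}|/k\to0$ in probability, where $\sigma$ ranges over permutations of $[\ell]$. Its \emph{overlap} is
\[
\ov=\max_\sigma\frac1{k\ell}\sum_{i=1}^\ell|S_i\cap\hat S_{\sigma(i)}|.
\]
\end{definition}

For $A\subset[d]$, let $N_A=|\{i:A\subset S_i\}|$. Let $\mathbf N=(N_A)_{1\le|A|<t}$ collect the counts of order below $t$. Set
\[
p=\frac kd,\qquad h=k\log\frac dk,\qquad \Delta=\frac{m^2}{2k},\qquad v_j=\frac{\Delta^j}{j!},\qquad V=\sum_{j\ge t}v_j .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:gauss} and~\ref{as:supp} hold and $1\ll m\ll\sqrt{k\log d}$. Let
\[
n^*=\frac{2\ell^2h}{V}=\frac{2k\ell^2\log(d/k)}{e^\Delta-\sum_{j<t}\Delta^j/j!},
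\]
and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $n\ge(1+\epsilon)n^*$, there is an almost exact estimator.
\item[(ii)] If $n\le(1-\epsilon)n^*$, every estimator has $\E[\ov]\to0$, even if it is also given $\mathbf N$.
\end{itemize}
\end{theorem}

\begin{remark}[The staircase]
For $m\ll\sqrt k$ we have $V\sim v_t$, which gives the formula in the abstract. As $k\ell$ moves from just below $d^t/\log d$ to just above $d^t$, the ratio $n^*/\ell^2$ is multiplied by $(2+o(1))(t+1)k/m^2$. For example, take $k=d^{1/2}$ and $m=d^{1/8}$. Then $n^*$ is of order $\ell^2d\log d$ on the first step and $\ell^2d^{5/4}\log d$ on the second, with the jump near $\ell=d^{3/2}$.
\end{remark}

\begin{remark}[The reach of pairwise statistics]
The expectation of the affinity matrix of~\cite{RMT}, formed on all $d$ coordinates, is a function of the counts $N_A$ with $|A|\le2$. For $t\ge3$, part~(ii) shows that exact knowledge of this matrix gives vanishing overlap.
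\end{remark}

\begin{remark}[Disjoint supports]
Case~(b) is the clustering problem of~\cite{RMT}, where the union of the supports is known. Take $\varepsilon=\varepsilon_0/\ell$ in their criterion, with $\varepsilon_0$ and the failure probability fixed in $(0,1)$. For $1\ll m\ll\sqrt k$, their minimax sample complexity is then
\[
(16+o(1))\,\frac{k^3\ell^2\log\ell}{m^4}.
\]
Indeed, a random relabeling of the coordinates makes all partitions equally hard. Deleting repeated coordinates makes our estimates disjoint at a cost of $o(k\ell)$ errors. Conversely, resizing their estimates to size $k$ at most doubles the error, which leaves overlap at least $1-\varepsilon_0$. Up to logarithms, the bound of~\cite{RMT} can therefore be improved here by a factor $k\ell^3$ and no more.
\end{remark}

When $m$ is large enough for the label of a sample to be decoded from known supports, the order $t$ drops out.

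\begin{theorem}\label{thm:large}
Suppose that Assumptions~\ref{as:gauss} and~\ref{as:supp} hold and $(2+\eta)\sqrt{k\log\ell}\le m\ll k$. Let
\[
n^\dagger=\frac{k\ell\log(d/k)}{m^2/(4k)-\log\ell},
\]
and fix $\epsilon\in(0,1)$. If $n\ge(1+\epsilon)n^\dagger$, there is an almost exact estimator. If $n\le(1-\epsilon)n^\dagger$, every estimator has $\E[\ov]\le1-\epsilon+o(1)$.
\end{theorem}

\section{The estimator}\label{sec:est}

Sections~\ref{sec:est} to~\ref{sec:lb} assume the hypotheses of Theorem~\ref{thm:main}. In particular, $\Delta=o(\log d)$ and $d^{-O(1)}\le V\le d^{o(1)}$.

\subsection{Scoring a candidate support}

From a sample $(\Phi,Y)$, form
\[
\xi=\frac{\Phi^\top Y}{\|Y\|},\qquad a_u=\xi_u^2-1\quad(u\in[d]).
\]
These are the variance proxies of~\cite{RMT}, normalized and centered. We show in Lemma~\ref{lem:mean} that if the sample has support $S'$, then
\begin{equation}\label{eq:gamma}
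\E[a_A]=\gamma_{|A|}\one\{A\subset S'\},\qquad \gamma_j=\prod_{r=0}^{j-1}\frac{m-1-2r}{k+2r}.
\end{equation}

We use the orders from $t$ to $T=t+\lceil8\Delta\rceil+\lceil\log\log m\rceil$. Since $v_{j+1}\le v_j/8$ for $j\ge8\Delta$, this choice satisfies
\begin{equation}\label{eq:T}
T=o(\log d),\qquad T^2=o(m),\qquad \sum_{j\ge T}v_j=o(V).
\end{equation}
Let $\pi_j=v_j/\sum_{r=t}^Tv_r$. For $x\in\R^d$ and a $k$-set $S$, define
\[
F[x]=\sum_{j=t}^T\frac{\pi_j}{\gamma_j\binom kj}\,e_j(x\circ a),\qquad F_S=F[\one_S-p\one].
\]
Subtracting $p\one$ is what makes unrelated supports cancel. Let $\cl$ clip a real number to the interval $[-b,b]$, where $b=\sqrt{\ell/V}$. The score of $S$ is
\[
W_S=\frac\ell n\sum_{s=1}^n\cl\big(F_S(\Phi_s,Y_s)\big).
\]
When $m\ll\sqrt k$, we have $v_t\sim V$, and the analysis of the score also applies with the single weight $\pi_t=1$. For $t=2$ this uses only products of pairs.

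\subsection{Selecting the supports}\label{sec:greedy}

For $i=1,\dots,\ell$, let $\hat S_i$ maximize $W_S$ among the $k$-sets that meet each earlier choice in at most $k/2$ coordinates. If no such set exists, choose arbitrarily.

\section{Analysis of the estimator}\label{sec:an}

\subsection{Overlaps between supports}

Put $\kappa=d^{-\eta/2}$ and $\delta=(\log d)^{-1/2}$. For a $k$-set $S$, define
\[
\rho_i=\frac{|S\cap S_i|}k,\quad \rho^*=\max_i\rho_i,\quad \cH=\{i:\rho_i>\delta\},\quad B=S\cap\bigcup_{i\in\cH}S_i,\quad \beta=\frac{|B|}k .
\]
We call the indices in $\cH$ \emph{heavy}. Let $\cB$ be the family of sets of size at most $k$ that lie in a union of at most $2/\delta$ supports. We will use the counting bounds
\begin{equation}\label{eq:count}
|\cB|\le(\ell+1)^{2/\delta}2^{2k/\delta}=e^{o(h)},\qquad \binom dr\le\Big(\frac dk\Big)^r\frac{k^r}{r!}\le\Big(\frac dk\Big)^re^k .
\end{equation}
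The next lemma does not involve $m$.

\begin{lemma}\label{lem:geom}
Let $\cE_0$ be the event that $|S_i\cap S_{i'}|\le\kappa k$ for all $i\ne i'$. Then $\Pr(\cE_0^c)$ is negligible. On $\cE_0$, every $k$-set satisfies $|\cH|\le2/\delta$, $B\in\cB$ and $\sum_{i\in\cH}\rho_i\le\beta+2\kappa/\delta^2$.
\end{lemma}

\begin{proof}
We have $\Pr(|S_i\cap S_{i'}|\ge r)\le\binom krp^r\le(ekp/r)^r$, which is negligible at $r=\lceil\kappa k\rceil$. On $\cE_0$, any $r$ heavy supports cover at least $(r\delta-r^2\kappa/2)k$ elements of $S$. This exceeds $k$ for $r=\lfloor2/\delta\rfloor+1$, so $|\cH|\le2/\delta$. The same inclusion--exclusion bound gives the last claim.
\end{proof}

\subsection{The law of one sample}

Let $\theta=X/\|X\|$, $g=\Phi\theta$ and $Z=(\Phi,g)$. The norm $\|X\|$ is independent of $(\bS,Z)$ and has a known law. Hence $(\Phi,Y)$ can be simulated from $Z$. Our estimator uses only $\xi=\Phi^\top g/\|g\|$. We may therefore regard $Z$ as the observation in both parts of Theorem~\ref{thm:main}.

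Let $P_S$ be the law of $Z$ when the support is $S$. Let $Q$ be the law under which $\Phi$ and $g$ are independent and standard Gaussian. Norms $\|\cdot\|_q$ and inner products of functions are taken under $Q$. The following lemma is proved in Appendix~\ref{app:exp}.

\begin{lemma}[Expansion of the likelihood]\label{lem:exp}
For large $d$, the law $P_S$ has a density $L_S\in L^2(Q)$ of the form
\[
L_S=1+\sum_{j\ge1}L_{S,j},\qquad L_{S,j}=\sum_{A\subset S,\ 1\le|A|\le j}\Psi_{j,A}.
\]
The $\Psi_{j,A}$ are mutually orthogonal centered polynomials of degree at most $4j$. They do not depend on $S$, and their norms depend only on $j$ and $|A|$. Moreover,
\[
b_j:=\|L_{S,j}\|_2^2=\frac{m(m+1)\cdots(m+2j-1)}{2^jj!\;k(k+2)\cdots(k+2j-2)}.
\]
With $J=\lceil\log d\rceil$, we have $b_j\le(2\Delta+4)^j/j!$ for $j\le J$, the sum $\sum_{j\ge J}b_j$ is negligible, and $\sum_{j\ge t}b_j\sim V$.
\end{lemma}

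Given $\bS$, the density of a sample is therefore
\begin{equation}\label{eq:L}
L=1+\sum_{j\ge1}L_j,\qquad L_j=\frac1\ell\sum_{1\le|A|\le j\wedge k}N_A\Psi_{j,A}.
\end{equation}

\begin{lemma}\label{lem:flat}
Uniformly on $\cE_0$, we have $\|L-1\|_2\le d^{-\eta/4+o(1)}$, and $Q(L<1-\delta)$ is negligible.
\end{lemma}

\begin{proof}
Since $\binom rq/\binom kq\le r/k$ for $1\le q\le k$ and $r\le k$, Lemma~\ref{lem:exp} gives $\langle L_{S,j},L_{S',j}\rangle\le b_j|S\cap S'|/k$. Thus $\|L_j\|_2^2\le(\kappa+1/\ell)b_j\le2\kappa b_j$. For fixed $q\ge2$, hypercontractivity~\eqref{eq:hyper} yields
\[
\Big\|\sum_{1\le j<J}L_j\Big\|_q\le\sqrt{2\kappa}\sum_{j\ge1}\sqrt{\frac{(q^4(2\Delta+4))^j}{j!}}\le2\sqrt\kappa\,e^{q^4(2\Delta+4)}=d^{-\eta/4+o(1)}.
\]
The middle step is Cauchy--Schwarz with weights $2^{-j}$. The sum of the terms with $j\ge J$ has negligible $L^2$ norm. Taking $q=2$ proves the first claim. Applying Markov's inequality to the two parts, with $q$ arbitrarily large, proves the second.
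\end{proof}

\subsection{The expected score}

Let $f(\rho)=\sum_{j=t}^T\pi_j\rho^j$. Then $f(1)=1$ and $f(\rho)\le\rho^2$ on $[0,1]$. The next lemma is proved in Appendix~\ref{app:mean}.

\begin{lemma}[Contribution of one support]\label{lem:mean}
Identity~\eqref{eq:gamma} holds. The mean of $F_S$ under $P_{S'}$ is a function $\mu(\rho)$ of $\rho=|S\cap S'|/k$, and
\begin{equation}\label{eq:mu}
\mu(\rho)=f(\rho)+O(\kappa),\qquad |\mu(\rho)|\le C\Big((\rho-p)^2+\frac{T^2(\rho+p)}k\Big).
\end{equation}
If $S'$ is a uniform $k$-set, then $\Pr(k\rho=r)\le C\Pr(\mathrm{Bin}(k,p)=r)$ for all $r$, and $\E[\mu(\rho)^2]\le Cd^{-t}$.
\end{lemma}

Write $\bar\mu=\E[\mu(\rho)]$ for uniform $S'$, and let $y(S)=\sum_{i\in\cH}f(\rho_i)$.

\begin{lemma}[Cancellation of unrelated supports]\label{lem:cancel}
There is an event $\cE\subset\cE_0$, determined by $\bS$, with $\Pr(\cE^c)$ negligible, on which
\[
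\sum_{i=1}^\ell\mu(\rho_i)=\ell\bar\mu+y(S)+o(1)
\]
uniformly over all $k$-sets $S$.
\end{lemma}

\begin{proof}
On $\cE_0$, the heavy indices contribute $y(S)+O(\kappa/\delta)$. In case~(b), we have $\sum_i\rho_i=\ell p=1$. By~\eqref{eq:mu}, the other indices contribute $O(\delta+p+T^2/k)$. Also $\ell|\bar\mu|\le C\ell/d=o(1)$. This settles case~(b).

In case~(a), put $\tau=1/(\sqrt k\log d)$ and call $i$ \emph{light} if $|\rho_i-p|\le\tau$. Heavy indices are not light. As $T^2/k\le\tau$ and $T^2p/k\le\tau^2$, bound~\eqref{eq:mu} gives
\begin{equation}\label{eq:mu2}
|\mu(\rho)|\le C\max\{|\rho-p|,\tau\}^2 .
\end{equation}

\noindent\emph{Step 1. Indices that are neither light nor heavy.}
Let $\varphi(\rho)$ be the relative entropy of $\mathrm{Ber}(\rho)$ with respect to $\mathrm{Ber}(p)$. Lemma~\ref{lem:mean} and the Chernoff bound give $\Pr(\rho_i=\rho)\le Ce^{-k\varphi(\rho)}$. From $\varphi''(\rho)\ge1/\rho$ and $\varphi(\rho)\ge\rho\log(\rho/ep)$ we get
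\begin{equation}\label{eq:phi}
\varphi(\rho)\ge\frac{(\rho-p)^2}{2\sqrt p}\quad(\rho\le\sqrt p),\qquad
\varphi(\rho)\ge\frac\rho3\log\frac1p\quad(\rho>\sqrt p).
\end{equation}
In particular, $k\varphi(\rho_i)\ge d^{\eta/3}$ whenever $i$ is not light. So $i$ fails to be light with negligible probability, and
\[
\E\exp\Big(\frac k2\varphi(\rho_i)\one\{i\text{ not light}\}\Big)\le1+C(k+1)e^{-d^{\eta/3}/2}\le1+\frac1\ell .
\]
By independence and Markov's inequality,
\[
\sum_{i\text{ not light}}\varphi(\rho_i)\le4\log(1/p)
\]
except with probability $e^{1-2h}$. For $\rho\le\delta$, \eqref{eq:phi} gives $(\rho-p)^2\le3\delta\varphi(\rho)/\log(1/p)$. By~\eqref{eq:mu2}, the indices of this step contribute $O(\delta)$.

\smallskip
\noindent\emph{Step 2. Light indices.}
The variables $\mu(\rho_i)\one\{i\text{ light}\}$ are independent, and their means differ negligibly from $\bar\mu$. They are bounded by $C\tau^2=o(1/h)$. Their total variance is at most $C\ell d^{-t}=o(1/h)$, because $k\ell\ll d^t/\log d$. By Bernstein's inequality~\eqref{eq:bern} with $x=2h$, their sum is $\ell\bar\mu+o(1)$ except with probability $2e^{-2h}$.

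A union bound over the at most $e^{h+k}$ sets $S$ completes the proof.
\end{proof}

\subsection{Fluctuations of the score}

We need the next lemma with $\alpha=0$ for the estimator, and with $\alpha>0$ for the lower bound.

\begin{lemma}[High scores identify supports]\label{lem:high}
Fix $\lambda>0$ and $\alpha\in[0,1]$ with $\lambda(1+\alpha)>1$, and let $n=\lceil\lambda n^*\rceil$. With probability $1-o(1)$, all $k$-sets $S$ with $\rho^*\ge\alpha$ and $W_S\ge\min_iW_{S_i}$ satisfy $\rho^*\ge1-o(1)$, uniformly in $S$.
\end{lemma}

\begin{proof}
Fix $\bS\in\cE$. Expectations in this proof are under the density $L$.

\smallskip
\noindent\emph{Step 1. Variances and clipping.}
Under $Q$, the vector $\xi$ is standard Gaussian. So the $a_A$ are orthogonal, with $\|a_A\|_2^2=2^{|A|}$. By~\eqref{eq:T}, $\binom kj\gamma_j^2/2^j\sim v_j$ uniformly for $j\le T$. Hence
\[
\langle F[x],F[x']\rangle=\sum_{j=t}^Tw_j\,\frac{j!\,e_j(x\circ x')}{k^j},\qquad w_j\sim\frac{\pi_j}V .
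\]
For $x=\one_S-p\one$ and $B\subset S$, we have $j!\,e_j(x\circ x)\le\|x\|^{2j}\le k^j$ and $e_j(x\circ\one_B)=(1-p)^j\binom{|B|}j$. Writing $\beta=|B|/k$, we obtain
\begin{equation}\label{eq:var}
\|F_S\|_2^2,\ \|F[\one_B]\|_2^2\le\frac{1+o(1)}V,\qquad
\|F_S-F[\one_B]\|_2^2\le\frac{1-f(\beta)+o(1)}V .
\end{equation}
Each of these three functions is a polynomial $U$ in $\xi$ of degree at most $2T$. By~\eqref{eq:hyper}, $\|U\|_q\le d^{o(1)}\|U\|_2$ for fixed $q$. Lemma~\ref{lem:flat} then gives
\[
\E[U^2]\le\|U\|_2^2+\|L-1\|_2\|U\|_4^2=(1+o(1))\|U\|_2^2 ,
\]
so~\eqref{eq:var} also bounds second moments under $L$. For a large enough fixed $q$,
\[
\ell\,\E|F_S-\cl(F_S)|\le\ell\,b^{1-q}\|L\|_2\|F_S\|_{2q}^q\le d^{o(1)}V^{-1/2}\ell^{(3-q)/2}=o(1).
\]
With Lemma~\ref{lem:cancel}, this shows that $\E W_S=\ell\bar\mu+y(S)+o(1)$.

\smallskip
\noindent\emph{Step 2. A union bound in two stages.}
For the set $B\in\cB$ associated with $S$, write
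\[
\cl(F_S)=\cl(F[\one_B])+\big(\cl(F_S)-\cl(F[\one_B])\big),
\]
and split $W_S-\E W_S$ accordingly. Each centered summand is at most $4\ell b/n=O(\sqrt{V/\ell}/h)=o(1/h)$ in absolute value. Also, $\ell^2/(nV)\le1/(2\lambda h)$.

The first part has variance $O(1/h)$ and depends on $S$ only through $B$. By~\eqref{eq:count} and~\eqref{eq:bern}, it is $o(1)$ for all $B\in\cB$, with probability $1-o(1)$.

Since $\cl$ is $1$-Lipschitz, the second part has variance at most $(1-f(\beta)+o(1))/(2\lambda h)$. Each $B$ has at most $e^{(1-\beta)h+k}$ extensions to a $k$-set. Apply~\eqref{eq:bern} with $x=(1-\beta)h+2k+\log|\cB|$ and sum over the pairs $(B,S)$. With probability $1-o(1)$, all $S$ satisfy
\begin{equation}\label{eq:W}
W_S-\ell\bar\mu\le y(S)+\sqrt{\frac{(1-\beta)(1-f(\beta))}\lambda}+o(1).
\end{equation}
For a true support, $y(S_i)=1$. Applying~\eqref{eq:bern} to the lower tail with $x=2\log\ell$ gives $\min_iW_{S_i}-\ell\bar\mu\ge1-o(1)$, with probability $1-o(1)$.

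\smallskip
\noindent\emph{Step 3. Comparison.}
Lemma~\ref{lem:geom} and $f(\rho)\le\rho^2$ give
\[
y(S)\le f\Big(\sum_{i\in\cH}\rho_i\Big)\le f(\beta)+o(1),\qquad y(S)\le\sum_{i\in\cH}\rho_i^2\le\rho^*+o(1).
\]
If $\rho^*\ge\alpha$, then $\beta\ge\alpha$ for large $d$. Therefore $1-f(\beta)\ge1-\beta^2\ge(1+\alpha)(1-\beta)$. With $z=(\lambda(1+\alpha))^{-1/2}<1$, bound~\eqref{eq:W} becomes
\[
W_S-\ell\bar\mu\le y(S)+z(1-y(S))+o(1)\le1-(1-z)(1-\rho^*)+o(1).
\]
Comparing this with the scores of the true supports proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:pfi}

Keep $\lceil(1+\epsilon)n^*\rceil$ samples and apply Lemma~\ref{lem:high} with $\alpha=0$. Suppose that fewer than $\ell$ sets have been chosen, and that they are within $o(k)$ of distinct true supports. On $\cE_0$, the remaining true supports are still admissible. The next choice thus scores at least $\min_iW_{S_i}$, and so lies within $o(k)$ of a true support. That support is new, since the choice meets each earlier one in at most $k/2$ coordinates. The $o(k)$ bound is the same at every stage, so induction completes the proof.\qed

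\section{The lower bound}\label{sec:lb}

Under either part of Assumption~\ref{as:supp}, Stirling's formula gives $H(\bS)\sim\ell h$. In case~(a), $H(\mathbf N)\le d^{t-1}\log(\ell+1)=o(\ell h)$, because $k\ell\gg d^{t-1}$. In case~(b), $\mathbf N$ is constant.

\subsection{The information in one sample}

\begin{lemma}\label{lem:info}
$I(\bS;Z\mid\mathbf N)\le(1+o(1))\,V/(2\ell)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:L}, the function
\[
\Lambda=1+\sum_{1\le j<t}L_j+\sum_{j\ge t}\E_{\bS}[L_j]
\]
is determined by $\mathbf N$. Each $N_A$ is binomial in case~(a) and Bernoulli in case~(b), so $\operatorname{Var}(N_A)\le\E N_A$. By orthogonality,
\begin{equation}\label{eq:chi}
\E\|L-\Lambda\|_2^2=\frac1{\ell^2}\sum_{j\ge t}\sum_A\operatorname{Var}(N_A)\|\Psi_{j,A}\|_2^2\le\frac1\ell\sum_{j\ge t}b_j\sim\frac V\ell .
\end{equation}
Let $\Lambda'=\max\{\Lambda,1-\delta\}$. Conditional mutual information is at most the expected relative entropy to any density that depends only on $\mathbf N$. Using the density $\Lambda'/\|\Lambda'\|_1$ and the inequality $\log x\le x-1$, we get
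\[
I(\bS;Z\mid\mathbf N)\le\E\int\Big(L\log\frac L{\Lambda'}-L+\Lambda'\Big)\,dQ .
\]
Where $L\ge1-\delta$, Taylor's theorem bounds the integrand by
\[
\frac{(L-\Lambda')^2}{2(1-\delta)}\le\frac{(L-\Lambda)^2}{2(1-\delta)}.
\]
Where $L<1-\delta$, the integrand is at most $\Lambda'$. We have $\|\Lambda'\|_2^2\le2+\sum_{j\ge1}b_j\le d^{o(1)}$, and $\E\,Q(L<1-\delta)$ is negligible by Lemmas~\ref{lem:geom} and~\ref{lem:flat}. By Cauchy--Schwarz, this second region contributes a negligible amount. Since $V/\ell\ge d^{-O(1)}$, the claim follows from~\eqref{eq:chi}.
\end{proof}

\subsection{Revealing part of each support}

Fix $\alpha\in(0,1]$. Given $\bS$, and independently of the samples, let $R_i$ be a uniform subset of $S_i$ of size $\lceil\alpha k\rceil$. Write $\mathbf R=(R_1,\dots,R_\ell)$. The next lemma holds for any $m$.

\begin{lemma}\label{lem:hint}
Every estimator $\hat\bS$ based on the samples and $\mathbf N$ satisfies
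\[
H(\mathbf R\mid\hat\bS)\le\alpha(1-\E[\ov])\,\ell h+o(\ell h).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ attain the overlap, chosen as a function of $(\bS,\hat\bS)$. Describe $\mathbf R$ by giving $\sigma$, then each $R_i\cap\hat S_{\sigma(i)}$, and then each $R_i\setminus\hat S_{\sigma(i)}$. The size $r_i$ of the last set is known by that point. By~\eqref{eq:count}, the length of the description in nats is at most
\[
\log\ell!+k\ell\log2+\sum_i\big(r_i\log(d/k)+k\big).
\]
Given $(\bS,\hat\bS)$, each $R_i$ is still uniform in $S_i$. Hence $\E\sum_ir_i=\lceil\alpha k\rceil\ell(1-\E[\ov])$. The other terms are $o(\ell h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Fix $\alpha\in(0,\epsilon)$. Let $\lambda=1-\alpha+\alpha^2$, and let $\mathbf Z$ consist of $\lceil\lambda n^*\rceil\ge n$ samples. It is enough to consider estimators that are deterministic functions of $(\mathbf Z,\mathbf N)$.

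We first show that $(\mathbf Z,\mathbf R)$ nearly determines $\bS$. Since $\lambda(1+\alpha)=1+\alpha^3>1$, Lemma~\ref{lem:high} applies. For each $i$, maximize $W_S$ over the $k$-sets containing $R_i$. The maximizer has $\rho^*\ge\alpha$ and scores at least $W_{S_i}$. With probability $1-o(1)$, each maximizer is therefore within $o(k)$ of a true support. On $\cE_0$, that support is $S_i$, because it contains all but $o(k)$ elements of $R_i$. By~\eqref{eq:count}, this confines $\bS$ to a list of size $e^{o(\ell h)}$. Fano's inequality gives $H(\bS\mid\mathbf Z,\mathbf R)=o(\ell h)$.

The samples are independent given $\bS$, so Lemma~\ref{lem:info} gives $I(\bS;\mathbf Z\mid\mathbf N)\le(\lambda+o(1))\ell h$. By the chain rule and Lemma~\ref{lem:hint},
\begin{align*}
H(\bS)&\le H(\mathbf N)+I(\bS;\mathbf Z\mid\mathbf N)+H(\mathbf R\mid\hat\bS)+H(\bS\mid\mathbf Z,\mathbf R)\\
&\le\big(1-\alpha+\alpha^2+\alpha(1-\E[\ov])+o(1)\big)\ell h .
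\end{align*}
Since $H(\bS)\sim\ell h$, this forces $\E[\ov]\le\alpha+o(1)$. As $\alpha$ can be arbitrarily small, the proof is complete.\qed

\section{More measurements per sample}\label{sec:large}

We now assume the hypotheses of Theorem~\ref{thm:large}. Then $\Delta/2\ge(1+\eta)\log\ell$ and $n^\dagger=\ell h/(\Delta/2-\log\ell)$. The estimator scans submatrices of the array $(a_{su})$ of proxies, as in submatrix selection~\cite{BIS}. We use the following bound, proved in Appendix~\ref{app:mgf}.

\begin{lemma}\label{lem:mgf}
For a sample with support $S'$, let $\tilde a_u=a_u-(m/k)\one\{u\in S'\}$. For each fixed real $z$, uniformly over $S'$ and sets $D$ with $|D|\le k$,
\[
\log\E\exp\Big(\frac{zm}{2k}\sum_{u\in D}\tilde a_u\Big)\le\Delta\Big(\frac{z^2|D|}{2k}+o(1)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Step 1. The estimator.}
Take $n=\lceil(1+\epsilon)n^\dagger\rceil$. Then $n/\ell\ge2h/\Delta\gg\log d$. By the Chernoff bound, there is an integer $n_0\sim n/\ell$ such that, with probability $1-o(1)$, every label occurs between $n_0$ and $2n_0$ times. Condition on such labels and on $\bS\in\cE_0$. Use the selection rule of Section~\ref{sec:greedy} with the score
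\[
W_S=\max_{I\subset[n],\ |I|=n_0}\ \frac1{n_0m}\sum_{s\in I}\sum_{u\in S}a_{su}.
\]
Let $\Gamma=h+n_0\log\ell$. We have $n_0(\Delta/2-\log\ell)\ge(1+\epsilon/2)h$ and $\Delta/2\ge(1+\eta)\log\ell$. Hence $\Gamma\le z^2n_0\Delta/2$ for some fixed $z\in(0,1)$.

Given $(I,S)$, let $I'\subset I$ consist of the samples with heavy labels, and put $r=|I'|/n_0$. Replacing $a$ by $\tilde a$ lowers the normalized sum by
\[
\frac1{n_0}\sum_{s\in I}\rho_{G_s}\le r\rho^*+\delta .
\]
Split the normalized sum of $\tilde a$ into the part on $I'\times B$ and the rest. The bounds that follow hold for all $(I,S)$ at once, with probability $1-o(1)$.

There are at most $(\ell+1)^{2/\delta}2^{2(k+2n_0)/\delta}=e^{o(\Gamma)}$ pairs $(I',B)$. Lemma~\ref{lem:mgf}, with an arbitrarily small parameter, and a union bound show that the first part is $o(1)$.

The second part, which we call $U$, involves a fraction $1-r\beta$ of the $n_0k$ cells. Lemma~\ref{lem:mgf} gives
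\[
\E e^{zn_0\Delta U}\le\exp\big(n_0\Delta\,(z^2(1-r\beta)/2+o(1))\big).
\]
The logarithm of the number of extensions of $(I',B)$ to $(I,S)$ is at most
\[
(1-r)n_0\log\ell+(1-\beta)h+o(\Gamma)\le(1-r\beta+o(1))\Gamma .
\]
Markov's inequality and a union bound yield $U\le z(1-r\beta)+o(1)$. Since $\beta\ge\rho^*-\delta$, we conclude that
\[
W_S\le\max_{0\le r\le1}\{r\rho^*+z(1-r\rho^*)\}+o(1)=1-(1-z)(1-\rho^*)+o(1).
\]
For $S=S_i$, take $I$ to consist of $n_0$ samples with label $i$. Lemma~\ref{lem:mgf} with a small negative parameter gives $\min_iW_{S_i}\ge1-o(1)$. The induction of Section~\ref{sec:pfi} now shows that the estimator is almost exact.

\smallskip
\noindent\emph{Step 2. The converse.}
Given $\Phi$ and the support $S$, the vector $Y$ is $N(0,\Sigma)$, where $\Sigma=\Phi_S\Phi_S^\top$ and $\Phi_S$ consists of the columns in $S$. Comparing with $N(0,kI_m)$ gives
\[
I(\bS,G;\Phi,Y)\le\tfrac12\big(m\log k-\E\log\det\Sigma\big).
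\]
The determinant is distributed as a product of independent $\chi^2_{k-r}$ variables, $0\le r<m$, and $\E\log\chi^2_\nu=\log\nu+O(1/\nu)$. So the right side is $(1+o(1))\Delta/2$.

Given $\bS\in\cE_0$, guess $G$ by maximizing $\sum_{u\in S_i}a_u$ over $i$. By Lemma~\ref{lem:mgf}, the sum for the true label is at least $(1-o(1))m$ with probability $1-o(1)$. By the same lemma with $z=1$, each other sum reaches that level with probability at most $e^{-(1-o(1))\Delta/2}=o(1/\ell)$. Fano's inequality gives $I(G;\Phi,Y\mid\bS)\ge(1-o(1))\log\ell$. Subtracting,
\[
I(\bS;\Phi,Y)\le(1+o(1))(\Delta/2-\log\ell)=(1+o(1))\,\ell h/n^\dagger .
\]
For $n\le(1-\epsilon)n^\dagger$, Lemma~\ref{lem:hint} with $\alpha=1$ now gives
\[
H(\bS)\le\big((1-\epsilon)+(1-\E[\ov])+o(1)\big)\ell h .
\]
Since $H(\bS)\sim\ell h$, the converse follows.
\end{proof}

\section{Discussion}

For $m\ll\sqrt k$, the staircase comes from a mismatch between the strength and the number of the statistics. Each order is weaker than the previous one by a factor of about $m^2/k$. However, the counts of order below $t$ hold only about $d^{t-1}$ nats, while the supports hold about $k\ell$, up to logarithms. An estimator must therefore pay for the first order that has enough counts.

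Our theorems leave two parameter ranges open. One is the logarithmic neighborhood of each jump. The other is $m$ of order $\sqrt{k\log\ell}$ with constant at most $2$, where the dependence on $\ell$ changes from quadratic to linear. The lower bounds apply to any class of models that contains the Gaussian one, including the subgaussian class of~\cite{RMT}. The upper bounds are proved only for Gaussian data, and for almost exact recovery. Finally, our estimators take exponential time. We do not know how closely an efficient algorithm can follow the staircase.

\appendix

\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

The products $\mathsf h_{\mathbf r}(\Phi)\mathsf h_{\mathbf s}(g)$ of normalized Hermite polynomials form an orthonormal basis of $L^2(Q)$. Here $\mathbf r$ is an $m\times d$ array and $\mathbf s$ is an $m$-vector of nonnegative integers. For a unit vector $\theta$, let
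\[
c_{\mathbf r,\mathbf s}(\theta)=\E_\Phi[\mathsf h_{\mathbf r}(\Phi)\mathsf h_{\mathbf s}(\Phi\theta)].
\]
Apply to each row $\phi$ of $\Phi$ the identity $\mathsf h_q(\langle\phi,\theta\rangle)=\sum_{|\omega|=q}\sqrt{q!/\omega!}\,\theta^\omega\mathsf h_\omega(\phi)$. It shows that $c_{\mathbf r,\mathbf s}$ vanishes unless $\mathbf s$ is the vector of row sums of $\mathbf r$. In that case it is a constant times $\theta^\nu$, where $\nu$ is the vector of column sums.

Now let $\theta$ be uniform on the unit sphere of $\R^S$. The moment $\E\theta^\nu$ vanishes unless $\nu$ has even entries and its support $A$ lies in $S$. When these conditions hold, it does not depend on $S$, and $|\mathbf s|=2j$ with $|A|\le j$. Let $\Psi_{j,A}$ be the sum of the terms $\E[c_{\mathbf r,\mathbf s}(\theta)]\mathsf h_{\mathbf r}\mathsf h_{\mathbf s}$ with these values of $j$ and $A$. These functions have the stated structure, by orthogonality of the basis and symmetry among the columns.

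Parseval's identity gives
\[
\sum_{\mathbf r}c_{\mathbf r,\mathbf s}(\theta)c_{\mathbf r,\mathbf s}(\theta')=\E_\Phi[\mathsf h_{\mathbf s}(\Phi\theta)\mathsf h_{\mathbf s}(\Phi\theta')]=\langle\theta,\theta'\rangle^{|\mathbf s|}.
\]
Averaging over independent $\theta,\theta'$ and summing over $|\mathbf s|=2j$, we get
\[
b_j=\binom{m+2j-1}{2j}\frac{(2j-1)!!}{k(k+2)\cdots(k+2j-2)},
\]
which is the stated formula. With $b_0=1$,
\[
\frac{b_{j+1}}{b_j}=\frac{m+2j}{2j+2}\cdot\frac{m+2j+1}{k+2j}\le\frac{2\Delta}{j+1}+\frac{4(j+1)}k .
\]
As $J^2\le k$, this gives $b_j\le(2\Delta+4)^j/j!$ for $j\le J$. The ratio is at most $1/2$ when $8\Delta\le j\le k/16-1$. When $j+1>k/16$, it is at most
\[
\Big(1+\frac m{2(j+1)}\Big)\Big(1-\frac{k-m-1}{18(j+1)}\Big)\le e^{-k/(20(j+1))}\le\Big(\frac{j+1}{j+2}\Big)^{k/20}.
\]
Summing, we find that $\sum_{j\ge j_0}b_j\le Cb_{j_0}$ whenever $8\Delta\le j_0\le k/16$.

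For $j_0=J$, this is at most $C(e(2\Delta+4)/J)^J$, which is negligible since $\Delta=o(J)$. By~\eqref{eq:T}, $b_j\sim v_j$ uniformly for $j\le T$, and $v_T=o(V)$. Taking $j_0=T$ therefore gives $\sum_{j\ge t}b_j\sim V$.

In particular, the series defining $L_S$ converges in $L^2(Q)$. By construction, the signed measure $L_S\,dQ$ has the same polynomial moments as $P_S$. Both have finite exponential moments of every order. Their Fourier transforms are thus entire and have the same Taylor series, so the two measures coincide.\qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

The decomposition $\Phi=g\theta^\top+\Phi(I-\theta\theta^\top)$ shows that, in distribution,
\begin{equation}\label{eq:xi}
\xi=\|g\|\theta+(I-\theta\theta^\top)\zeta ,
\end{equation}
where $\zeta\sim N(0,I_d)$ and $\theta,g,\zeta$ are independent. Hence, for $x\in\R^d$,
\[
\E\big[e^{\langle x,\xi\rangle-\|x\|^2/2}\,\big|\,\theta,g\big]=e^{\|g\|\langle x,\theta\rangle-\langle x,\theta\rangle^2/2}.
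\]
Comparing coefficients gives $\E[a_A\mid\theta,g]=\mathrm{He}_{2j}(\|g\|)\prod_{u\in A}\theta_u^2$ for $|A|=j$, where $\mathrm{He}$ denotes the monic Hermite polynomials. The product vanishes unless $A\subset S'$, in which case its mean is $1/(k(k+2)\cdots(k+2j-2))$. Next, for small $z$,
\[
\sum_{j\ge0}\frac{\E\,\mathrm{He}_{2j}(\|g\|)}{2^jj!}z^j=(1+z)^{-1/2}\,\E\exp\Big(\frac{z\|g\|^2}{2(1+z)}\Big)=(1+z)^{(m-1)/2}.
\]
This proves~\eqref{eq:gamma}.

Let $x\in[-1,1]^k$ be the restriction of $\one_S-p\one$ to $S'$. By~\eqref{eq:gamma}, $\mu=\sum_j\pi_j\mu_j$, where $\mu_j=e_j(x)/\binom kj$. We have $\sum_ux_u=k(\rho-p)$. Expanding the $j$th power of this sum and bounding the terms with a repeated index gives
\[
\big|j!\,e_j(x)-k^j(\rho-p)^j\big|\le\binom j2k^{j-2}\sum_ux_u^2\le j^2k^{j-1}(\rho+p).
\]
Since $j!\binom kj=k^j(1+O(T^2/k))$ and $j\ge2$, both parts of~\eqref{eq:mu} follow.

A uniform $k$-set is a Bernoulli$(p)$ subset conditioned to have size $k$. Hence
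\[
\Pr(k\rho=r)=\Pr(\mathrm{Bin}(k,p)=r)\,\frac{\Pr(\mathrm{Bin}(d-k,p)=k-r)}{\Pr(\mathrm{Bin}(d,p)=k)} .
\]
By Stirling's formula, the numerator is $O(k^{-1/2})$ and the denominator is $\Omega(k^{-1/2})$. This proves the comparison with the binomial law. Under that law, we may take the $x_u$ to be independent and centered, with variance at most $p$. Then
\[
\E\mu_j^2\le p^j\Big/\binom kj\le2\,j!\,d^{-j}\le2\,t!\,d^{-t}\qquad(t\le j\le T).
\]
Convexity gives the bound on $\E\mu^2$.\qed

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

By~\eqref{eq:xi}, $\xi=\zeta+w\theta$ with $w=\|g\|-\langle\zeta,\theta\rangle$. Let $\Pi$ be the projection onto the coordinates in $D$, and let $\rho=|D\cap S'|/k$. Then
\[
\sum_{u\in D}\tilde a_u=\big(\|\Pi\zeta\|^2-|D|\big)+E,\qquad E=2w\langle\zeta,\Pi\theta\rangle+w^2\|\Pi\theta\|^2-m\rho .
\]
By Gaussian and spherical concentration, the variable
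\[
\Xi=|w-\sqrt m|+|\langle\zeta,\Pi\theta\rangle|+\sqrt k\,\big|\|\Pi\theta\|^2-\rho\big|
\]
satisfies $\E e^{c\Xi^2}\le2$ for an absolute constant $c>0$. Since $m\le k$, we have $|E|\le C(\sqrt m\,\Xi+\Xi^2)$. With $\iota=\sqrt{m/k}\to0$, the AM--GM inequality gives $(m/k)|E|\le C\iota(\Delta+\Xi^2)$.

For $x\to0$, we also have $\log\E\exp(x(\|\Pi\zeta\|^2-|D|))=(1+o(1))x^2|D|$. Apply H\"older's inequality with exponent $\iota^{-1/2}$ on the factor containing $E$. That factor contributes $o(\Delta)$ to the logarithm. The conjugate exponent tends to one, so the other factor contributes $(1+o(1))z^2m^2|D|/(4k^2)$.\qed

\section{Useful inequalities}

\paragraph{Hypercontractivity~\cite[Chapter~5]{Janson}.}
If $U$ is a polynomial of degree at most $r$ in independent standard Gaussian variables and $q\ge2$, then
\begin{equation}\label{eq:hyper}
\|U\|_q\le(q-1)^{r/2}\|U\|_2 .
\end{equation}

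\paragraph{Bernstein's inequality~\cite[Chapter~2]{BLM}.}
Let $U_1,\dots,U_n$ be independent and centered, with $|U_s|\le M$ and total variance at most $v$. For every $x>0$,
\begin{equation}\label{eq:bern}
\Pr\Big(\sum_sU_s>\sqrt{2vx}+Mx\Big)\le e^{-x}.
\end{equation}

\begin{thebibliography}{99}

\bibitem{RMT} L.~Ramesh, C.~R. Murthy, and H.~Tyagi, ``Multiple support recovery using very few measurements per sample,'' arXiv:2105.09855, 2021. Also in \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

\bibitem{RMT1} L.~Ramesh, C.~R. Murthy, and H.~Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' arXiv:1912.11247, 2019.

\bibitem{RMT2} L.~Ramesh, C.~R. Murthy, and H.~Tyagi, ``Phase transitions for support recovery from Gaussian linear measurements,'' arXiv:2102.00235, 2021.

\bibitem{GMP} V.~Gandikota, A.~Mazumdar, and S.~Pal, ``Support recovery of sparse signals from a mixture of linear measurements,'' arXiv:2106.05951, 2021.

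\bibitem{MP} A.~Mazumdar and S.~Pal, ``Support recovery in mixture models with sparse parameters,'' arXiv:2202.11940, 2022.

\bibitem{CSTZ} S.~Chen, Z.~Song, R.~Tao, and R.~Zhang, ``Symmetric sparse Boolean matrix factorization and applications,'' arXiv:2102.01570, 2021.

\bibitem{BGPY} G.~Bresler, C.~Guo, Y.~Polyanskiy, and A.~Yao, ``Partial and exact recovery of a random hypergraph from its graph projection,'' arXiv:2502.14988, 2025.

\bibitem{BBKNPW} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein, ``Estimation under group actions: Recovering orbits from invariants,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~66, 2023.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' arXiv:1903.05046, 2019.

\bibitem{NZ1} J.~Niles-Weed and I.~Zadik, ``The all-or-nothing phenomenon in sparse tensor PCA,'' arXiv:2007.11138, 2020.

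\bibitem{BMVVX} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, and J.~Xu, ``Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, 2018.

\bibitem{NZ2} J.~Niles-Weed and I.~Zadik, ``It was `all' for `nothing': Sharp phase transitions for noiseless discrete channels,'' arXiv:2102.12422, 2021.

\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.

\bibitem{BIS} C.~Butucea, Yu.~I. Ingster, and I.~A. Suslina, ``Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix,'' \emph{ESAIM Probab. Stat.}, vol.~19, 2015.

\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

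\end{thebibliography}

\end{document}
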